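# Fair Active Ranking from Transitivity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptive pairwise comparisons are needed to rank $n$ items so that a given monotone norm of the per-item errors is at most $\epsilon$. Gorantla and Ahmadian (2024) posed this problem for cascaded norms in the Plackett–Luce model and asked about other choice models. We assume only strong stochastic transitivity, under which minimizing the maximum error is known to require $\Omega(n^2)$ comparisons.

For every monotone norm, we determine the sample complexity up to polylogarithmic factors in $n$ and a factor of two in $\epsilon$. It is the least value of $\sum_{i<j}\min(w_i,w_j)$ over ellipsoids $\sum_i w_ix_i^2\le1$ that contain only acceptable error vectors. For group-blind algorithms, a Euclidean ball replaces the ellipsoid. It follows that root-mean-square error $\epsilon$ takes only $\tilde\Theta(n/\epsilon^2)$ comparisons, and that hiding the group labels can cost a factor of order $n$. We also show that the savings offered by the Plackett–Luce assumption are governed by the 2-concavity constant of the norm.

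## 1 Introduction

A ranking learned from noisy comparisons makes mistakes, and it matters who bears them. Gorantla and Ahmadian (2024) charge each item for the worst item placed above it. They combine these charges by an $\ell_p$ norm within groups and an $\ell_q$ norm across groups. Their algorithms rely on the Plackett–Luce (PL) model, in which comparisons with a single pivot reveal the scores of all items.

A fairness guarantee is more useful if it does not depend on such a model. The standard nonparametric assumption is *strong stochastic transitivity* (SST): a better item does at least as well against every opponent. It covers the PL, probit and Mallows models. However, Falahatgar et al. (2017b) showed that ranking under SST takes $\Omega(n^2)$ comparisons when the maximum error is the objective. Near-linear algorithms for that objective also assume a stochastic triangle inequality.

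We show that whether this barrier is present depends on the geometry of the fairness objective, and we describe the dependence for all monotone norms. Our contributions are the following.

1. We characterize the group-aware sample complexity under SST by an inscribed ellipsoid (Theorem 3). A weighted quicksort attains the bound, and every algorithm is nearly dominated by one choice of its weights, for all norms at once (Theorems 4 and 5).
2. We characterize the group-blind sample complexity by an inscribed ball (Theorem 6). Consider worst-group mean error with two groups, the smaller of size $m$. This takes $\tilde\Theta(n/\epsilon^2)$ comparisons with labels and $\tilde\Theta(n^2/(m\epsilon^2))$ without them. Under PL, $\tilde O(n/\epsilon^2)$ suffice in both cases.
3. We show that the PL assumption saves at most the square of the norm's 2-concavity constant, up to logarithms and an additive $n$, and that this is sharp (Theorem 7). For cascaded norms with $p,q\le2$, the constant is one.

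Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the results. Complete proofs are in Appendix A.

## 2 Related Works

**Fairness through norms.** The per-item error, the cascaded objective and the distinction between group-aware and group-blind rankers are taken from Gorantla and Ahmadian (2024). For PL feedback they give the worst-case group-blind rate $\tilde\Theta(n^{1+\max\{2/p,2/q\}}/\epsilon^2)$. They also give a group-aware algorithm, and a lower bound for algorithms that compare only within groups. Their objective extends that of Saha and Gopalan (2019) and follows the clustering objective of Chlamtáč et al. (2022).

**Ranking under transitivity.** With SST and the triangle inequality, maximum error $\epsilon$ takes $\Theta(n\epsilon^{-2}\log n)$ comparisons at constant confidence (Falahatgar et al., 2017a, 2018). Without the triangle inequality, it takes quadratically many (Falahatgar et al., 2017b). We know of no earlier subquadratic bound under SST alone for the mean of the per-item errors.

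Other work controls Borda scores (Falahatgar et al., 2017b; Heckel et al., 2019) or a loss summed over pairs (Ailon, 2012). These guarantees do not imply ours. In a noiseless order, swapping adjacent pairs inverts only Borda gaps of order $1/n$, yet it harms half of the items. Moving the worst item to the top inverts an $O(1/n)$ fraction of the pairs, yet it harms all other items. Heckel et al. (2019) and Shah et al. (2017) show that parametric assumptions help little for exact recovery of the Borda order and for passive matrix estimation, respectively.

**Tools.** Saad et al. (2023) order two vectors, one of which dominates the other, at a cost governed by their Euclidean distance. Our subroutine PROBE is a weighted version of their idea, with a budget schedule in the spirit of Levin's work investment strategy (see Goldreich, 2017). Quicksort was used for PL ranking by Szörényi et al. (2015). Our lower bounds use the change of measure of Kaufmann et al. (2016). The proof of Theorem 7 uses the classical factorization argument of Pietsch and Maurey (see Diestel et al., 1995).

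## 3 Preliminaries

**Notation.** The items are $[n]$, with $n\ge2$. The groups $G_1,\dots,G_\gamma$ partition $[n]$ and have sizes $n_1,\dots,n_\gamma$. We write $e_i$ for a unit vector, $\mathbf 1_S$ for an indicator vector, $x_S$ for $x$ with the coordinates outside $S$ set to zero, and $w(S)=\sum_{i\in S}w_i$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

**Feedback models.** A comparison of $i$ and $j$ is won by $i$ with probability $(1+M_{ij})/2$, independently of the past. The unknown matrix $M\in[-1,1]^{n\times n}$ is skew-symmetric. We consider three classes, each containing the next.

- **SST:** there is a total order $\succ$ such that $i\succ j$ implies $M_{iy}\ge M_{jy}$ for all $y$.
- **STI:** SST holds, together with the triangle inequality $M_{ik}\le M_{ij}+M_{jk}$ for $i\succ j\succ k$.
- **PL:** $M_{ij}=(\theta_i-\theta_j)/(\theta_i+\theta_j)$ for positive scores $\theta$.

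**Ranking performance.** The error of item $i$ in a ranking $\sigma$ is
$$d_i(\sigma)=\max\{M_{ij}: j=i\text{ or }j\text{ is above }i\text{ in }\sigma\}\in[0,1].$$
For PL scores in $(0,1]$ with $\theta_i\ge\theta_j$, we have $\theta_i-\theta_j\le2M_{ij}$. Our upper bounds therefore also cover the score-based error of Gorantla and Ahmadian.

An objective is a *monotone* norm $N$, meaning that $N(x)\le N(y)$ whenever $|x_i|\le|y_i|$ for all $i$. An example is the cascaded norm
$$N_{p,q}(x)=\big\|\big(\alpha_h\|x_{G_h}\|_p\big)_{h\in[\gamma]}\big\|_q,\qquad \alpha_h>0.$$
By duality, every $z\ge0$ has a *norming vector* $a\ge0$, which satisfies $a\cdot z=N(z)$ and $a\cdot x\le N(x)$ for all $x$.

**Definition 1 (sample complexity).** A randomized adaptive algorithm is an $(N,\epsilon)$-*ranker* for a class if $\Pr[N(d(\sigma))\le\epsilon]\ge9/10$ on every instance in the class. Let $Q_{\rm SST}(N,\epsilon)$ be the least integer $T\ge1$ such that some $(N,\epsilon)$-ranker for SST always makes at most $T$ comparisons. Define $Q_{\rm STI}$ and $Q_{\rm PL}$ in the same way.

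Our lower bounds also apply to expected sample complexity at failure probability $1/20$, since an algorithm can be stopped at twenty times its worst-case expected cost.

**Remark (group-aware vs. group-blind).** The algorithm in Definition 1 knows $N$, so it is group-aware. A *group-blind* algorithm does not know which item carries which label. It must be an $(N\circ\pi,\epsilon)$-ranker for every permutation $\pi$ of the coordinates. We denote the resulting complexity under SST by $Q_{\rm blind}(N,\epsilon)$.

**Definition 2 (ellipsoid cost).** For $w\in[0,\infty]^n$, with the convention $\infty\cdot0=0$, let
$$E_w=\Big\{x\in[0,1]^n:\sum_iw_ix_i^2\le1\Big\},\qquad \operatorname{cost}(w)=\sum_{i<j}\min(w_i,w_j),$$
$$\operatorname{Ell}(N,\epsilon)=\inf\{\operatorname{cost}(w):N(x)\le\epsilon\text{ for all }x\in E_w\}.$$

If $w_1\ge\dots\ge w_n$, then $\operatorname{cost}(w)=\sum_{i\ge2}(i-1)w_i$. The bound $\min(s,t)\le\sqrt{st}$ and Cauchy–Schwarz give
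$$\operatorname{cost}(w)\le\Big(\sum_{i\ge2}\sqrt{w_i}\Big)^2\le(1+\ln n)\operatorname{cost}(w).\tag{1}$$

Call $\epsilon$ *small* for $N$ if $2\epsilon<\min_iN(e_i)$. If $\epsilon$ is small and $N\le2\epsilon$ on $E_w$, then every $w_i>1$. The constraints $x_i\le1$ are then redundant, and homogeneity gives
$$N(x)^2\le4\epsilon^2\sum_iw_ix_i^2\qquad\text{for all }x\ge0.\tag{2}$$

## 4 Theoretical Results

Our main result is the following characterization.

**Theorem 3 (group-aware sample complexity).** *For every monotone norm $N$ and every $\epsilon>0$,*
$$\frac{c\operatorname{Ell}(N,2\epsilon)}{\log n}\ \le\ Q_{\rm SST}(N,\epsilon)\ \le\ 1+C\operatorname{Ell}(N,\epsilon)\log^6n.$$
*If $\epsilon$ is small for $N$, then $Q_{\rm SST}(N,\epsilon)=\tilde\Theta(\operatorname{Ell}(N,\epsilon))$.*

The two inequalities follow directly from Theorems 4 and 5 below. For small $\epsilon$, (2) shows that $\operatorname{Ell}(N,\epsilon)\le4\operatorname{Ell}(N,2\epsilon)$, which gives the last statement.

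**Theorem 4 (upper bound).** *Let $w$ have finite cost and let $\delta\in(0,1)$. On every SST instance, with probability at least $1-\delta$, Algorithm 1 makes $O(\operatorname{cost}(w)\log^6(n/\delta))$ comparisons and returns a ranking $\sigma$ with $d(\sigma)\in E_w$.*

Aborting runs that exceed this bound makes the budget deterministic.

---

**Algorithm 1: weighted quicksort with witnesses**

*Setup.* Relabel the items so that $w_1\ge\dots\ge w_n$. The *tier* of item $i$ is $k(i)=\lfloor\log_2i\rfloor$. Let $m\ge1$ be the least index with $\sum_{i>m}w_i\le1/2$. Set
$$\ell=\lceil\ln(8n^3/\delta)\rceil,\qquad W_k=\sum_{i\ge2^k}w_i,\qquad B_k=40\ell^3W_k\quad(k\ge1).$$

*Output.* SORT$([m])$, followed by the remaining items in any order.

**SORT$(S)$**

1. If $S$ is empty, return the empty list. Otherwise let $k$ be the smallest tier in $S$, and choose a pivot $v$ uniformly from the tier-$k$ items of $S$.
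2. Give each $i\in S\setminus\{v\}$ the verdict TEST$(i,v,v,B_{k(i)}^{-1/2})$.
   - If the verdict is *tie* and $k(i)>k$, change it to *down*.
   - If the verdict is *tie* and $k(i)=k$, change it to PROBE$(i,v,S,B_k)$.
3. Return SORT(*up* items), then $v$ and the *tie* items in any order, then SORT(*down* items).

**PROBE$(i,v,S,B)$**

1. Draw witnesses $y_1,\dots,y_{\lfloor4B\rfloor}$ independently from $S$, with probabilities proportional to $w$.
2. For each $t$ such that $y_t$ has not appeared earlier, run TEST$(i,v,y_t,\sqrt{t/B})$.
3. Return the first verdict other than *tie*, or *tie* if there is none.

**TEST$(i,v,y,\eta)$**

1. Compare each of $i$ and $v$ with $y$ exactly $\lceil16\ell/\eta^2\rceil$ times, and form the empirical estimate $\hat g$ of $M_{iy}-M_{vy}$. The value $M_{yy}=0$ needs no samples.
2. Return *up* if $\hat g>\eta/2$, *down* if $\hat g<-\eta/2$, and *tie* otherwise.

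---

*Proof Sketch.* Without the triangle inequality, an item can tie with the pivot and still lose badly to items that the pivot does not lose to. PROBE searches for such witnesses. If it finds none, the two rows of $M$ are close in weighted Euclidean distance on $S$. By SST, all harm done by the block of tied items is done by its worst member, so one such distance pays for the whole block.

Items of later tiers cannot afford this search. They are placed above the pivot only when they are certified to be better. Otherwise they are placed below it, and their small weights absorb the resulting error. See Appendix A.1. ∎

The lower bound extracts an ellipsoid from an arbitrary algorithm. The ellipsoid does not depend on the norm.

**Theorem 5 (lower bound).** *For every algorithm $\mathcal A$ that makes at most $T\ge1$ comparisons, there is a vector $w$ with $\operatorname{cost}(w)\le CT\log n$ and the following property. For every monotone norm $N$ and every $\epsilon$ such that $\mathcal A$ is an $(N,\epsilon)$-ranker for SST, we have $N\le2\epsilon$ on $E_w$.*

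*Proof Sketch.* Run $\mathcal A$ on $M=0$, and number the items by how high they tend to be placed. Item $i$ then usually has $\Omega(i)$ items above it. If it secretly beats a random $\Theta(1/i)$ fraction of the items, it is likely to be harmed. Yet only that fraction of its $T_i$ comparisons can reveal the change. Nesting the random sets lets us plant this change for many items at once while preserving SST. This leads to weights $w_i\approx T_i/i$. See Appendix A.2. ∎

For group-blind algorithms, the relevant quantity is the Euclidean inradius
$$\rho(N,\epsilon)=\inf\{\|x\|_2:x\in[0,1]^n,\ N(x)>\epsilon\},\qquad\inf\emptyset=\infty.$$

**Theorem 6 (group-blind sample complexity).** *For every monotone norm $N$ and every $\epsilon>0$,*
$$\frac{c\,n^2}{\rho(N,4\epsilon)^2\log n}\ \le\ Q_{\rm blind}(N,\epsilon)\ \le\ 1+\frac{Cn^2\log^6n}{\rho(N,\epsilon)^2}.$$

The upper bound uses equal weights. Thus, at any given budget, one algorithm is nearly optimal among group-blind algorithms for all objectives simultaneously.

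Next we measure what a parametric model buys. The *2-concavity constant* $\kappa(N)$ is the least $\kappa$ such that
$$\big(\mathbb E\,N(Z)^2\big)^{1/2}\le\kappa\,N\Big(\big(\sqrt{\mathbb EZ_i^2}\big)_{i\in[n]}\Big)$$
for every finitely supported random vector $Z\ge0$. It lies in $[1,\sqrt n]$ and equals $\sqrt n$ for $\ell_\infty$. It equals $1$ for $N_{p,q}$ with $p,q\le2$, because $x\mapsto N_{p,q}(\sqrt x)^2$ is then concave.

**Theorem 7 (the value of a parametric model).** *Let $N$ be a monotone norm and let $\kappa=\kappa(N)$.*

*(a) For every $\epsilon>0$, we have $Q_{\rm SST}(N,\epsilon)=\tilde O\big(\kappa^2\,(n+Q_{\rm PL}(N,\epsilon))\big)$.*

*(b) There are a set $S$ of at least two items and positive scale factors $(b_i)_{i\in S}$ such that the norm $N'(x)=N(\sum_{i\in S}b_ix_ie_i)$ on $\mathbb R^S$ satisfies*
$$Q_{\rm SST}(N',\epsilon)\ge\tilde\Omega(\kappa^2)\,Q_{\rm PL}(N',\epsilon)$$
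*for every $\epsilon$ that is small for $N'$.*

*Proof Sketch.* Under PL or STI, the complexity is determined by an inscribed box instead of an ellipsoid. The constant $\kappa$ measures the loss in passing from one to the other. See Appendix A.4. ∎

These theorems give explicit rates for the usual objectives.

**Corollary 8 (explicit rates).**

*(a) Power means. Fix $p\in[1,\infty]$, and let $N(x)=n^{-1/p}\|x\|_p$ and $\epsilon\le1/8$. With constants depending on $p$,*
$$Q_{\rm SST}=\begin{cases}\tilde\Theta(n/\epsilon^2),&p\le2,\\[2pt] \tilde\Theta\big(\min\{n/\epsilon^p,\ n^{2-2/p}/\epsilon^2\}\big),&p>2.\end{cases}$$

*(b) Worst-group mean error. Let $N(x)=\max_h\|x_{G_h}\|_1/n_h$ and $\epsilon\le1/8$. Then*
$$Q_{\rm SST}=\tilde\Theta\Big(\frac1{\epsilon^2}\sum_{h,h'\in[\gamma]}\min(n_h,n_{h'})\Big),\qquad Q_{\rm blind}=\tilde\Theta\Big(\frac{n^2}{\epsilon^2\min_hn_h}\Big).$$

*(c) Cascaded norms. Let $p,q\in[1,\infty]$, let every $n_h\ge2$, and let $2\epsilon<\min_h\alpha_h$. Put $\bar p=\min(p,2)$, $\bar q=\min(q,2)$ and $1/r=1/2+1/\bar q$. Then*
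$$Q_{\rm SST}(N_{p,q},\epsilon)=\tilde\Theta\bigg(\frac1{\epsilon^2}\Big(\sum_h\big(\alpha_hn_h^{1/2+1/\bar p}\big)^r\Big)^{2/r}\bigg).$$

For fixed $\epsilon$, part (a) is nearly linear in $n$ for every finite $p$. The quadratic barrier occurs only at $p=\infty$.

**Addressing the assumption.** The next weaker standard condition is *moderate* stochastic transitivity. It requires an order with $M_{ij}\ge0$ for $i\succ j$ and $M_{ik}\ge\min(M_{ij},M_{jk})$ for $i\succ j\succ k$. The near-linear bounds do not extend to it.

**Proposition 9.** *Under moderate stochastic transitivity, achieving mean error at most $1/100$ with probability $9/10$ requires $\Omega(n^2)$ comparisons.*

## 5 Conclusion

Under SST alone, the cost of fair active ranking is given by an inscribed ellipsoid when group labels are available, and by an inscribed ball when they are not. For 2-concave objectives, the PL assumption can be dropped at little cost, provided that the labels may be used.

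Two questions remain. We have not determined the exact logarithmic factors. Also, the weights in Corollary 8 are explicit, but we give no efficient procedure for finding near-optimal weights for an arbitrary norm.

## A Missing Proofs from Section 4

### A.1 Upper bound (Theorem 4)

If $m=1$, then item 1 is placed first, no comparison is made, and the other items have total weight at most $1/2$. So assume $m\ge2$. By minimality of $m$, we have $w_m>0$, and $W_k>1/2$ whenever $2\le2^k\le m$. Hence all subroutines are well defined.

A call of SORT has *tier* $k$ if its pivot does. Its *middle block* consists of the pivot and the *tie* items. The first call is the only call of tier $0$, and its middle block is $\{1\}$.

**The good event.** Each pair occurs as an item and a pivot at most once, and a probe runs at most $n$ tests. So there are at most $n^2$ probes and at most $n^3/2$ tests. We require three properties.

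*(G1) Every test satisfies $|\hat g-g|<\eta/2$, where $g=M_{iy}-M_{vy}$.*

By Hoeffding's inequality, a given test violates this with conditional probability at most $2e^{-\ell}$. Under (G1) and SST, a test returning *up* certifies $i\succ v$, and a test returning *down* certifies $v\succ i$. A test returning *tie* certifies $|g|<\eta$.

*(G2) In every probe, write $g_y=M_{iy}-M_{vy}$ and let $\mathbb E_y$ denote expectation over a random witness. If $B\,\mathbb E_yg_y^2>\ell+1$, then $Bg_{y_t}^2\ge t$ for some $t$.*

Since $g_y^2\le4$,
$$\sum_{t=1}^{\lfloor4B\rfloor}\Pr[Bg_{y_t}^2\ge t]=\mathbb E_y\lfloor Bg_y^2\rfloor\ge B\,\mathbb E_yg_y^2-1.$$
The witnesses are independent, so a given probe violates (G2) with conditional probability at most $e^{-\ell}$.

If $Bg_{y_t}^2\ge t$, then the test at the first appearance of $y_t$ has $\eta\le|g_{y_t}|$, so under (G1) it does not tie. Therefore, under (G1) and (G2),
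$$\text{PROBE}(i,v,S,B)=\textit{tie}\quad\Longrightarrow\quad\sum_{y\in S}w_y(M_{iy}-M_{vy})^2\le\frac{(\ell+1)\,w(S)}B.\tag{3}$$

*(G3) For every $k$, each item belongs to at most $8\ell$ calls of tier $k$.*

Consider a tier-$k$ call containing $s$ items of tier $k$. Call its pivot *central* if at most $3s/4$ of these items are better than it and at most $3s/4$ are worse. This has conditional probability at least $1/2$.

Under (G1), a tier-$k$ item that leaves the middle block goes to its true side of the pivot. So the tier-$k$ calls containing a fixed item have at most $1+\log_{4/3}n\le2\ell$ central pivots. For a fixed item and tier, the probability that (G1) holds and (G3) fails is therefore at most
$$\Pr[\operatorname{Bin}(8\ell,1/2)\le2\ell]\le e^{-\ell}.$$

All three properties hold with probability at least $1-3n^3e^{-\ell}\ge1-\delta$. We assume them from now on.

**Correctness.** Every item above item 1 is certified to be better, so $d_1=0$.

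For a call on a set $S$, let $v_S$ be its pivot and let $z_S$ be the $\succ$-worst member of its middle block. Define
$$\xi^S_i=M_{iz_S}-M_{iv_S}\qquad(i\in S).$$
If $z_S=v_S$, as in the first call, then $\xi^S=0$. Otherwise $z_S$ tied in a probe. By (3) and skew-symmetry, every call of tier $k\ge1$ satisfies
$$\sum_{i\in S}w_i(\xi_i^S)^2\le(\ell+1)\,w(S)/B_k.\tag{4}$$

Let $2\le i\le m$, let $j$ be above $i$, and consider the last call $S$ containing both. In this call $j$ is not sent down and $i$ is not sent up. The first fact gives $j\succeq z_S$. The second gives $M_{iv_S}\le B_{k(i)}^{-1/2}$, either by the direct test or because $i=v_S$. By SST,
$$M_{ij}\le M_{iz_S}\le B_{k(i)}^{-1/2}+\xi_i^S.\tag{5}$$
Hence
$$d_i^2\le\frac2{B_{k(i)}}+2\sum_{S\ni i}(\xi_i^S)^2.$$

A tier-$k$ call contains only items $i\ge2^k$. By (G3), the values $w(S)$ over all tier-$k$ calls sum to at most $8\ell W_k$. There are at most $\ell$ tiers, and $\ell\ge5$. Using (4),
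$$\sum_{i=2}^mw_id_i^2\le\sum_{k\ge1:\,2^k\le m}\big(2+16\ell(\ell+1)\big)\frac{W_k}{B_k}\le\ell\cdot\frac{20\ell^2}{40\ell^3}=\frac12.$$
The items $i>m$ contribute at most $1/2$ more. Thus $d(\sigma)\in E_w$.

**Sample complexity.** An item of tier $k\ge1$ undergoes at most $8\ell^2$ direct tests, each of cost $O(\ell B_k)$. It also undergoes at most $8\ell$ probes. A probe spends $O(\ell B_k/t)$ comparisons on each of at most $n$ distinct indices $t$, so it costs $O(\ell B_k\log n)$. The total for the item is $O(\ell^3B_k)=O(\ell^6W_k)$.

Tier $k$ has at most $2^k$ items, and
$$\sum_{k\ge1}2^kW_k=\sum_{i\ge2}w_i\sum_{k\ge1:\,2^k\le i}2^k\le\sum_{i\ge2}(2i-2)w_i=2\operatorname{cost}(w).$$
This proves the theorem. ∎

### A.2 Lower bound (Theorem 5)

Write $\Pr_0$ for the law of a run of $\mathcal A$ on the null instance $M=0$.

**Lemma 10.** *Let $M$ have entries in $\{0,\pm\Delta\}$, where $0<\Delta\le1$. Let $t$ be the expected number of comparisons, under $\Pr_0$, of pairs with $M_{ij}\ne0$. Then the runs of $\mathcal A$ on $0$ and on $M$ are within total variation distance $2\Delta\sqrt t$.*

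*Proof.* If $\Delta\le1/2$, the chain rule gives KL divergence $-\frac t2\ln(1-\Delta^2)\le t\Delta^2$, and Pinsker's inequality applies. If $\Delta>1/2$, couple the two runs until a pair with $M_{ij}\neq0$ is first compared. The distance is then at most $\min(1,t)\le2\Delta\sqrt t$. ∎

Let $i_0$ be an item most likely to be ranked first under $\Pr_0$.

**Lemma 11.** *If $\mathcal A$ is an $(N,\epsilon)$-ranker for PL, then $N(e_i)\le8\epsilon\sqrt T$ for every $i\ne i_0$.*

*Proof.* Let $i$ beat every other item with margin $\Delta=1/(8\sqrt T)$, and let all other margins be zero. This is a PL instance. Under $\Pr_0$, item $i$ is first with probability at most $1/2$. By Lemma 10, on the new instance $d_i=\Delta$ with probability at least $1/4>1/10$. Hence $N(\Delta e_i)\le\epsilon$. ∎

**Ordering the items.** Put $\beta=1/18$ and $K=1296$. Let $\operatorname{pos}(i)$ be the output position of item $i$, and let $r_i$ be the least $r$ with $\Pr_0[\operatorname{pos}(i)\le r]>\beta$. Only $r$ items fit in the first $r$ positions, so fewer than $r/\beta$ items have $r_i\le r$. Relabel the items so that $r_1\le\dots\le r_n$. Then $r_i>\beta i$, and therefore
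$$\Pr\nolimits_0[\operatorname{pos}(i)\le\beta i]\le\beta.\tag{6}$$

Let $T_i$ be the expected number of comparisons involving $i$ under $\Pr_0$, so that $\sum_iT_i\le2T$. For $i>K$, set
$$\tau_i=72/i<\beta,\qquad u_i=64\,\tau_i\,(T_i+T/n).$$
These quantities depend only on $\mathcal A$. Now fix any $N$ and $\epsilon$ such that $\mathcal A$ is an $(N,\epsilon)$-ranker for SST.

**Lemma 12.** *Every set $X\subseteq\{i:i>K\}$ satisfies $N(\mathbf 1_X)\le\frac32\epsilon\big(1+\sqrt{u(X)}\big)$.*

*Proof.* Assume $X\ne\emptyset$ and put $\Delta=\min\{1,u(X)^{-1/2}\}$.

*Class of instances.* Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1]$. Set
$$M^U_{ij}=-M^U_{ji}=\Delta\qquad\text{if }i\in X,\quad U_i>\beta,\quad U_j\le\tau_i,$$
and set all other entries to zero. Winners have $U_i>\beta$ and losers have $U_j<\beta$, so no item is both.

The rows of winners are nonnegative, and their supports are nested according to $\tau_i$. The rows of losers are nonpositive, and their supports are nested according to $U_j$. All other rows vanish. The rows thus form a chain in the coordinatewise order, so $M^U$ satisfies SST.

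*Change of measure.* Compare two laws of $(U,\sigma)$. In the *planted* law, $\mathcal A$ runs on $M^U$. In the *null* law, it runs on $0$, independently of $U$. The quantity $t$ of Lemma 10 satisfies
$$\mathbb E_U\,t\le\sum_{i\in X}\tau_iT_i\le u(X)/64.$$
By Lemma 10 and Jensen's inequality, the two laws are within total variation distance $\Delta\sqrt{u(X)}/4\le1/4$.

*Describing the event.* Let
$$H=\{i\in X:U_i>\beta\text{, and some }j\text{ above }i\text{ in }\sigma\text{ has }U_j\le\tau_i\}.$$
Under the null law, (6) and independence give, for each $i\in X$,
$$\Pr[i\notin H]\le\beta+\beta+(1-\tau_i)^{\beta i-1}\le2\beta+e^{-3}\le1/6.$$
Let $a$ be a norming vector for $\mathbf 1_X$. By Markov's inequality, the event $a(H)\ge\frac23a(X)$ has null probability at least $1/2$. It therefore has planted probability at least $1/4$.

Under the planted law, $d_i=\Delta$ for all $i\in H$. So with probability at least $1/4$ we have $N(d)\ge\frac23\Delta N(\mathbf 1_X)$. Since $\mathcal A$ fails with probability at most $1/10$, it follows that $N(\mathbf 1_X)\le\frac32\epsilon/\Delta$. ∎

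**From sets to vectors.** Let $x\in[0,1]^n$ be supported on $\{i>K\}$. List its nonzero coordinates as $x_{(1)}\ge\dots\ge x_{(J)}$, and put $x_{(J+1)}=0$. Let $X_k$ consist of the first $k$ items in this list, and let $s_k=u(X_k)$, with $s_0=0$.

The definition of $u$ gives $s_J/s_1\le3n^2$. Hence
$$\sum_k\frac{s_k-s_{k-1}}{s_k}\le L:=1+\ln(3n^2).$$
Write $x=\sum_k(x_{(k)}-x_{(k+1)})\mathbf 1_{X_k}$. Lemma 12, summation by parts and Cauchy–Schwarz give
$$\begin{aligned}N(x)&\le\tfrac32\epsilon\Big(1+\sum_kx_{(k)}\big(\sqrt{s_k}-\sqrt{s_{k-1}}\big)\Big)\\&\le\tfrac32\epsilon\Big(1+\sum_kx_{(k)}\frac{s_k-s_{k-1}}{\sqrt{s_k}}\Big)\le\tfrac32\epsilon\Big(1+\sqrt{L\textstyle\sum_iu_ix_i^2}\Big).\end{aligned}\tag{7}$$

**The ellipsoid.** Set $w_{i_0}=\infty$. For $i\ne i_0$, set
$$w_i=\begin{cases}(32K)^2\,T,&i\le K,\\36Lu_i,&i>K.\end{cases}$$
Let $x\in E_w$, so that $x_{i_0}=0$. By Lemma 11, the part of $x$ on $\{i\le K\}$ has norm at most $\epsilon/4$. By (7), the rest has norm at most $7\epsilon/4$. Thus $N(x)\le2\epsilon$.

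To bound the cost, move $i_0$ to the front of the order and charge each pair to its later member. This gives
$$\operatorname{cost}(w)\le\sum_{i\ne i_0}i\,w_i\le CT+CL\sum_i(T_i+T/n)=O(T\log n).$$
This proves the theorem. ∎

### A.3 Group-blind algorithms (Theorem 6)

**Upper bound.** Apply Theorem 4 with every $w_i=2/\rho(N,\epsilon)^2$. The cost is at most $n^2/\rho(N,\epsilon)^2$. Every $x\in E_w$ has $\|x\|_2<\rho(N,\epsilon)$, so all of its permutations have norm at most $\epsilon$.

**Lower bound.** Take a group-blind algorithm with budget $T$, and let $w$ be given by Theorem 5. Since $w$ does not depend on the norm, $N\circ\pi\le2\epsilon$ on $E_w$ for every $\pi$.

The $\lfloor n/2\rfloor+1$ heaviest items form at least $n^2/9$ pairs. So each of the $\lceil n/2\rceil$ lightest items has weight at most $9\operatorname{cost}(w)/n^2$.

Now let $x\in[0,1]^n$ satisfy $\|x\|_2^2\le n^2/(9\operatorname{cost}(w))$. Split $x$ into two vectors, each with at most $\lceil n/2\rceil$ nonzero coordinates. Each has a permutation in $E_w$, so $N(x)\le4\epsilon$. Hence
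$$\frac{n^2}{\rho(N,4\epsilon)^2}\le9\operatorname{cost}(w)\le CT\log n.\qquad∎$$

### A.4 The value of a parametric model (Theorem 7)

Define
$$\operatorname{Box}(N,\epsilon)=\inf\Big\{\sum_{i\ne i_0}\eta_i^{-2}:\ i_0\in[n],\ \eta\in[0,1]^n,\ \eta_{i_0}=0,\ N(\eta)\le\epsilon\Big\}.$$

**Lemma 13.** *We have $Q_{\rm STI}(N,\epsilon)\le C\operatorname{Box}(N,\epsilon)\log^3n$ and $\operatorname{Box}(N,\epsilon)\le C\,(n+Q_{\rm PL}(N,\epsilon))$.*

*Proof.* For the first bound, take a feasible $\eta$ and relabel so that $0=\eta_1<\eta_2\le\dots\le\eta_n$. Run SORT$([n])$ with two changes: the direct test of item $i$ uses accuracy $\eta_{2^{k(i)}}/2$, and PROBE always returns *tie* without sampling.

Properties (G1) and (G3) hold as before, and $d_1=0$. In place of (5) we have
$$M_{ij}\le M_{iz_S}\le\max(M_{iv_S},0)+M_{v_Sz_S}\le\eta_i.$$
The middle step uses the triangle inequality if $i\succ v_S$, and SST otherwise. In the last step, each term is at most $\eta_i/2$ by the direct tests. Thus $N(d)\le N(\eta)\le\epsilon$. The cost is
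$$O\Big(\ell^3\sum_{k\ge1}2^k\eta_{2^k}^{-2}\Big)=O\Big(\ell^3\sum_{i\ge2}\eta_i^{-2}\Big),$$
because the $2^{k-1}$ items in $(2^{k-1},2^k]$ have $\eta_i\le\eta_{2^k}$.

For the second bound, fix a PL ranker with budget $T\ge1$. Given $\eta\in[0,1]^n$, draw independent uniform signs $s_i$ and set $\theta_i=e^{s_i\eta_i}$. Let $T_i(\eta)$ be the expected number of comparisons involving $i$. It is continuous in $\eta$, since the budget is finite. By Brouwer's fixed-point theorem, some $\eta$ satisfies
$$\eta_i=(8+8T_i(\eta))^{-1/2}\qquad\text{for all }i.$$
Fix this $\eta$, and note that $\sum_i\eta_i^{-2}\le8n+16T$.

Flipping $s_i$ shifts the log-odds of a comparison involving $i$ by $2\eta_i$, which has KL divergence at most $\eta_i^2/2$. Given $s_i=1$, the expected number of such comparisons is at most $2T_i(\eta)$. So the laws of $((s_j)_{j\ne i},\sigma)$ given $s_i=1$ and given $s_i=-1$ have KL divergence at most $1/8$, and total variation distance at most $1/4$.

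Let $F_i$ be the event that no item above $i$ has a negative sign. The events $F_i\cap\{s_i=-1\}$ are disjoint. Hence the set
$$R=\{i:\Pr[F_i\mid s_i=-1]\le1/4\}$$
omits at most seven items. For $i\in R$ we have $\Pr[F_i\mid s_i=1]\le1/2$. Thus, with probability at least $1/4$, item $i$ is positive and lies below a negative item. In that case $d_i\ge\tanh(\eta_i/2)\ge\eta_i/3$.

Let $a$ be a norming vector for $\eta_R$, and put $V=\sum_{i\in R}a_i\eta_i\mathbb 1\{d_i\ge\eta_i/3\}$. Then $V\le N(\eta_R)$ and $\mathbb EV\ge N(\eta_R)/4$. So $V\ge N(\eta_R)/8$ with probability at least $1/7>1/10$. Since $N(d)\ge V/3$, we obtain $N(\eta_R)\le24\epsilon$.

Take $i_0$ from Lemma 11 and set $\eta'_{i_0}=0$. For $i\ne i_0$, set $\eta'_i=\eta_i/48$ if $i\in R$, and $\eta'_i=1/(128\sqrt T)$ otherwise. Then $N(\eta')\le\epsilon/2+7\epsilon/16\le\epsilon$, and $\sum_{i\ne i_0}(\eta'_i)^{-2}\le C(n+T)$. ∎

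**Proof of Theorem 7(a).** Let $(i_0,\eta)$ be feasible for $\operatorname{Box}(N,\epsilon)$ with finite value, and let
$$Y=\{x\ge0:x_{i_0}=0,\ N(x)=1\}.$$
For every finitely supported random vector $Z\in Y$, the definition of $\kappa$ and monotonicity give
$$1\le\kappa^2\epsilon^2\max_{i\ne i_0}\mathbb EZ_i^2/\eta_i^2.$$
Apply the minimax theorem to the compact convex hull of $\{(x_i^2/\eta_i^2)_{i\ne i_0}:x\in Y\}$. It yields a probability vector $\mu$ on $[n]\setminus\{i_0\}$ such that
$$N(x)^2\le\kappa^2\epsilon^2\sum_{i\ne i_0}\mu_ix_i^2/\eta_i^2$$
on $Y$. By homogeneity, this holds for all $x\ge0$ with $x_{i_0}=0$.

Set $w_{i_0}=\infty$ and $w_i=\kappa^2\mu_i/\eta_i^2$ for $i\ne i_0$. Then $N\le\epsilon$ on $E_w$. By (1) and Cauchy–Schwarz, $\operatorname{cost}(w)\le\kappa^2\sum_{i\ne i_0}\eta_i^{-2}$. Thus $\operatorname{Ell}(N,\epsilon)\le\kappa^2\operatorname{Box}(N,\epsilon)$. Theorem 3 and Lemma 13 finish the proof. ∎

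**Proof of Theorem 7(b).** Since $Q_{\rm SST}\ge Q_{\rm PL}$, we may assume $\kappa>4$. Choose $Z\ge0$ such that the vector $b=(\sqrt{\mathbb EZ_i^2})_i$ has $N(b)=1$ and $\mathbb EN(Z)^2\ge\kappa^2/4$. The set function $f(A)=(\mathbb EN(Z_A)^2)^{1/2}$ is subadditive and is at most $1$ on singletons.

Put $\lambda=\kappa/(4\log_2n)$. We claim that some $S\subseteq\operatorname{supp}b$ with $|S|\ge2$ has $f(A)\ge\lambda$ for every $A\subseteq S$ of size $\lceil|S|/2\rceil$. Otherwise, starting from $\operatorname{supp}b$, we could repeatedly remove a half of value less than $\lambda$ until one item remains. This would give $\kappa/2\le1+\lambda\log_2n=1+\kappa/4$, contradicting $\kappa>4$.

Define $N'$ using this $S$ and $b$, and let $\epsilon$ be small for $N'$. Since $N'(\mathbf 1_S)\le1$, Lemma 13 gives $Q_{\rm PL}(N',\epsilon)=\tilde O(|S|/\epsilon^2)$.

Now suppose that $N'\le2\epsilon$ on $E_w$, and let $A$ consist of the $\lceil|S|/2\rceil$ lightest items. Apply (2) to the vector with coordinates $Z_i/b_i$ on $A$ and zero elsewhere. Taking expectations gives $\lambda^2\le4\epsilon^2w(A)$. Hence
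$$\operatorname{cost}(w)\ge\lfloor|S|/2\rfloor\,w(A)\ge\frac{|S|\lambda^2}{12\epsilon^2}.$$
By Theorem 3, $Q_{\rm SST}(N',\epsilon)=\tilde\Omega(\kappa^2|S|/\epsilon^2)$. ∎

### A.5 Explicit rates (Corollary 8)

**(a)** The norm is symmetric, so $Q_{\rm SST}=Q_{\rm blind}$ and Theorem 6 applies. It remains to compute $\rho(N,t)$ for $t\le1/2$.

For $p\le2$, the power mean inequality and constant vectors give $\rho^2=nt^2$. For $p=\infty$, we have $\rho=t$.

For $2<p<\infty$, every $x\in[0,1]^n$ satisfies $\|x\|_2^2\ge\max\{\|x\|_p^p,\|x\|_p^2\}$. Hence $\rho^2\ge\max\{nt^p,n^{2/p}t^2\}$. This is tight within a factor of two. If $nt^p<1$, use a vector with one nonzero coordinate. Otherwise, use a vector with $\lfloor nt^p\rfloor+1$ ones.

In the lower bounds for (b) and (c), let $w$ have finite cost and satisfy $N\le2\epsilon$ on $E_w$. Let $A_h$ consist of the $\lceil n_h/2\rceil$ lightest items of $G_h$, and let $\omega_h$ be the largest weight in $A_h$. At least $\lfloor n_h/2\rfloor+1$ items of $G_h$ have weight at least $\omega_h$.

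**(b)** For $t\le1/2$ we have $\rho(N,t)^2=t^2\min_hn_h$, which gives the group-blind rate. The weights $w_i=1/(n_h\epsilon^2)$ for $i\in G_h$ give the group-aware upper bound.

For the lower bound, the vector $5\epsilon\mathbf 1_{A_h}$ has norm greater than $2\epsilon$, so it is not in $E_w$. Thus $\omega_h>1/(25\epsilon^2n_h)$, and
$$\operatorname{cost}(w)\ge\sum_{h<h'}\frac{n_hn_{h'}}4\min(\omega_h,\omega_{h'})+\sum_{h:\,n_h\ge2}\frac{n_h^2}9\,\omega_h\ge\frac c{\epsilon^2}\sum_{h,h'}\min(n_h,n_{h'}).$$
In the last step, the diagonal term of a singleton group is absorbed by one of its cross terms.

**(c)** Put $c_h=\alpha_hn_h^{1/\bar p-1/2}$ and $1/s=1/\bar q-1/2$, so that $1/r=1+1/s$. The claimed rate is $F^2/\epsilon^2$, where $F=\|(n_hc_h)_h\|_r$. For any positive vector $\omega$, Hölder's inequality gives
$$\sup_{\sum_h\omega_hy_h^2\le1}\|(c_hy_h)_h\|_q=\|(c_h/\sqrt{\omega_h})_h\|_s=:D(\omega),\qquad F\le D(\omega)\sum_hn_h\sqrt{\omega_h}.\tag{8}$$
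The last inequality is an equality when $n_h\sqrt{\omega_h}$ is proportional to $(n_hc_h)^r$.

For the upper bound, take such an $\omega$, scaled so that $D(\omega)=\epsilon$, and give every item of $G_h$ weight $\omega_h$. Since $\alpha_h\|x_{G_h}\|_p\le c_h\|x_{G_h}\|_2$, the norm is at most $\epsilon$ on the resulting ellipsoid. By (1), its cost is at most $F^2/\epsilon^2$.

For the lower bound, use the $\omega_h$ defined from $w$, and let $y\ge0$ satisfy $\sum_h\omega_hy_h^2\le1$. Define $x$ as follows. If $p\le2$, put $y_h/\sqrt{|A_h|}$ on every item of $A_h$. If $p>2$, put $y_h$ on one item of $A_h$. In both cases,
$$\sum_iw_ix_i^2\le1\qquad\text{and}\qquad\alpha_h\|x_{G_h}\|_p\ge c_hy_h/\sqrt2.$$
Since $\epsilon$ is small, (2) gives $D(\omega)\le2\sqrt2\,\epsilon$.

After the heaviest item overall is deleted, each group still has at least $\lfloor n_h/2\rfloor\ge n_h/3$ items of weight at least $\omega_h$. By (1) and (8),
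$$(1+\ln n)\operatorname{cost}(w)\ge\frac19\Big(\sum_hn_h\sqrt{\omega_h}\Big)^2\ge\frac{F^2}{72\epsilon^2}.$$
Theorem 3 completes the proof of (b) and (c). ∎

### A.6 Moderate transitivity (Proposition 9)

Draw a graph from $G(n,1/n)$. Orient each isolated edge by a fair coin and give it margin $1$. Set all other margins to zero. The nonzero margins form a matching, so any order listing the winners first shows that moderate transitivity holds. With probability $1-o(1)$, there are $(1+o(1))\,n/(2e^2)\ge3n/50$ isolated edges (Erdős and Rényi, 1960).

Deleting an isolated edge $\{i,j\}$ multiplies the probability of the graph by $n-1$. It does not affect the run until $\{i,j\}$ is compared. Therefore
$$\Pr[\{i,j\}\text{ is an isolated edge and is compared}]\le\frac{\Pr[\{i,j\}\text{ is compared}]}{n-1}.$$

An algorithm with budget $n(n-1)/200$ thus compares at most $n/200$ isolated edges in expectation. By Markov's inequality, it compares at most $n/50$ of them with probability at least $3/4$. For large $n$, at least $n/25$ isolated edges are therefore never compared, with probability at least $2/3$.

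Given the graph and the run, the orientations of these edges are independent fair coins. With probability at least $1/2$, at least half of them are misordered, and each misordered edge gives its winner error $1$. So the mean error is at least $1/50$ with probability at least $1/3$. ∎
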